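\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{claim}{Claim}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\psyn}{p_{\mathrm{syn}}}
\newcommand{\pseq}{p_{\mathrm{seq}}}
\newcommand{\peff}{p_{\mathrm{eff}}}
\newcommand{\Qsyn}{Q_{\mathrm{syn}}}
\newcommand{\Qseq}{Q_{\mathrm{seq}}}
\newcommand{\qerase}{q_{\mathrm{erase}}}
\newcommand{\Cmon}{C_{\mathrm{mon}}}
\newcommand{\pre}{^{\mathrm{pre}}}
\newcommand{\Sc}{\operatorname{Sc}}

\begin{document}

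\title{The Monitored Synthesis--Sequencing Channel:\\ Synthesis Errors as Addresses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the synthesis--sequencing model of DNA storage, synthesis errors occur while the writer is still present. We ask whether a writer who observes them can store more data, although no molecule can be repaired or discarded. For symmetric substitution noise the answer is yes, because observed errors can serve as strand addresses. Suppose that each of $M$ sequences of length $\beta\log M$ is synthesized once and read once, and that $h(\psyn)+h(\pseq)\le 1$. Then observing the errors raises the capacity from $(C-1/\beta)^+$ to exactly $C(1-1/(\beta J))^+$, where $C$ is the capacity of the cascade of the two stages and $J$ is that of the sequencing stage alone. For general sampling distributions and imperfect monitors we prove an unconditional converse bound, and an achievability bound that assumes finite mean coverage and a clustering condition. Under these assumptions, monitoring increases capacity if and only if the monitor carries information about the errors in the reads, while inspecting only finished strands gains nothing. The bounds coincide when all molecules are read equally often and the entropy of the monitor satisfies an explicit bound.
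\end{abstract}

\section{Introduction}

A DNA archive holds its data in $M$ short sequences of length $L=\beta\log M$. Each sequence is synthesized as some number of molecules, the molecules are mixed, and the reader obtains noisy reads in no particular order. The loss of order has a price, which in the basic models is $\log M$ units of information per sequence that is read, or $1/\beta$ in rate.

This price was identified for noiseless reads in~\cite{HSRT}. It was extended to noisy reads and random coverage, under restrictions on the parameters, in~\cite{SH,LSWY,WM}. For one read per sequence through a binary symmetric channel, Liu and Raviv~\cite{LR} removed the restrictions and showed that the capacity is $(1-h(p)-1/\beta)^+$. Goyal, Pearson, Ribeiro and Kas Hanna~\cite{GPRK} split the noise and the sampling into a synthesis stage and a sequencing stage. In the range of parameters they treat, the capacity of their \emph{synthesis--sequencing channel} is again the capacity without shuffling, less $1/\beta$ for each sequence that is read.

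Once the stages are separated, a new question can be asked. Sequencing errors occur long after the writer has gone, whereas synthesis errors occur one symbol at a time during writing. \emph{Can a writer who watches the synthesis store more?} We let the writer only watch. Faulty molecules stay in the pool, and nothing is learned about the future reads. Since feedback does not increase the capacity of a memoryless channel~\cite{Shannon}, one might expect no gain.

The following example suggests otherwise. Let each binary sequence be synthesized once, with error probability $p$, and read once without error. An index that is fixed in advance has to be protected against synthesis errors, so it takes $\log M/(1-h(p))$ symbols. A watching writer can instead request slightly more than $\log M$ random bits, look at what was really synthesized, and adopt \emph{that string} as the index. The rest of the strand is then filled with the data that belong to this index. An index obtained in this way is never wrong, and the rate becomes $(1-h(p))(1-1/\beta)$ in place of $1-h(p)-1/\beta$.

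We study this effect in the full two-stage model, where the reader sees the synthesis errors only through sequencing noise. Let $X$ be an input symbol, $F$ what the writer observes about the errors made in synthesizing it, and $Y$ the corresponding symbols of all reads. Our main finding is that monitoring multiplies the price $1/\beta$ by
\[
\frac{I(X;Y)}{I(X,F;Y)}.
\]
For symmetric substitution noise over any alphabet, we prove that no code pays less, even if it adapts across strands. We also prove that this price is attained when the reads can be clustered, all molecules are read equally often, and $H(F)\le I(X,F;Y)$. For other sampling distributions with finite means our bounds need not coincide. Under the clustering condition they still determine exactly when monitoring helps, and they show that it is useless if it starts too late in the strand. Section~\ref{sec:main} gives the statements. The monitor is an idealization, and we make no claim about present synthesis hardware.

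We know of no earlier capacity result for DNA storage with feedback, but several of our ideas have earlier sources. Ahlswede and Dueck~\cite{AD} used feedback to turn channel noise into common randomness for identification codes. Ahlswede and Zhang~\cite{AZ} treated noisy feedback, and $I(X,F;Y)$ appears in their upper bound; see also~\cite{AC}. Our address phase is a scheme of this kind. Letting a random seed determine the payload of a strand is familiar from DNA Fountain~\cite{EZ}, and clustering before decoding follows~\cite{LSWY,GPRK}. Our converse cuts strands into a prefix and a suffix, as in~\cite{LR}, and approximates the distribution of the prefixes by subsampling, as in channel resolvability~\cite{HV}. The argument of~\cite{LR} concerns inputs that are independent of the noise, and the main work in our converse is to do without this independence.

\section{Channel Model}\label{sec:model}

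The alphabet is $\Sigma=\mathbb{Z}_d$ with $d\ge2$, and all logarithms are to base $d$. We take $L=\beta\log M$ with $\beta>1$ and ignore the rounding of $L$. A \emph{$p$-error} is an element of $\Sigma$ that is $0$ with probability $1-p$ and is otherwise uniform over the nonzero elements. Its entropy is denoted by $h(p)$. The sum or difference of a $p$-error and an independent $p'$-error is a $(p\star p')$-error, where $p\star p'=p+p'-\frac{d}{d-1}pp'$. We fix $\psyn,\pseq\in[0,1-1/d)$ and put $\peff=\psyn\star\pseq$.

Sampling, noise and shuffling are as in~\cite{GPRK}. Input sequence $i\in[M]$, which we also call \emph{strand} $i$, is synthesized as $m_i\sim\Qsyn$ molecules, and its $j$-th molecule is read $q_{i,j}\sim\Qseq$ times. If the writer requests $X_{i,t}$ at position $t$, then molecule $j$ receives $X_{i,t}+E_{i,j,t}$, where $E_{i,j,t}$ is a $\psyn$-error. Each read adds a $\pseq$-error to each symbol of its molecule. All these counts and errors are independent. The decoder receives all the reads in uniformly random order.

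A \emph{monitor} consists, for each $m$, of a channel from $\Sigma^m$ to a finite set $\cF_m$. At each $(i,t)$ it is applied independently to the error pattern $(E_{i,1,t},\dots,E_{i,m_i,t})$ and produces a \emph{signal} $F_{i,t}$ for the writer. The \emph{perfect monitor} outputs the pattern itself. Other examples are the number of faulty molecules, or a noisy one-bit alarm.

\subsection{Basic notation for the channel model}

The \emph{sampling vector} of strand $i$ is $\bQ_i=(m_i;q_{i,1},\dots,q_{i,m_i})$. We write $\q=(m;q_1,\dots,q_m)$ for a generic value and $N=\sum_jq_j$ for its number of reads. Expectations of functions of $\q$ are over the law of $\bQ_1$. We assume $\qerase:=\Pr(N=0)<1$.

For fixed $\q$, consider one position with a uniform input $X$, its signal $F$, and the array $Y\in\Sigma^N$ of read symbols, sorted by molecule. Let $P_\q$ denote their joint law, as well as its marginals, its conditionals, and their memoryless extensions to words. Define
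\[
C_\q=I(X;Y),\qquad G_\q=I(F;Y\mid X),\qquad J_\q=I(X,F;Y)=C_\q+G_\q,\qquad H_m=H(F).
\]
For $d=2$, $C_\q$ is the quantity $C_{\mathrm{2BSC}}$ of~\cite{GPRK}. If $N>0$, then
\begin{equation}\label{eq:basic}
0<1-h(\peff)\le C_\q\le J_\q\le 1+H_m.
\end{equation}
In all capacity expressions, vectors with $N=0$ contribute zero.

We will use the following \emph{shift invariance}. The value $P_\q(x,f,y)$ does not change when one constant is added to $x$ and to every entry of $y$. Hence quantities such as $P_\q(Y_{i,t})$ and $P_\q(Y_{i,t}\mid X_{i,t},F_{i,t})$ depend only on the errors and the signal at $(i,t)$, however $X_{i,t}$ was chosen.

\subsection{Capacity of monitored channels}

A code has a fixed \emph{schedule}, which is an ordering of the pairs $(i,t)\in[M]\times[L]$ that is increasing in $t$ for each $i$. Growing all strands in parallel and growing them one after another are two examples. To study the timing of feedback we include a \emph{delay} $\delta\in[0,1]$. The signal $F_{i,t}$ is released just after step $(i,\max\{t,\lfloor\delta L\rfloor\})$. Thus $\delta=0$ is monitoring in real time, and $\delta=1$ is inspection of finished strands.

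At step $(i,t)$ the encoder chooses $X_{i,t}$ as a function of the message $W$, the numbers $m_1,\dots,m_M$, and all signals released so far. The decoder sees only the shuffled reads.

\begin{definition}[Achievable rate and capacity]
A rate $R$ is achievable if there are codes with $\lceil d^{MLR}\rceil$ equiprobable messages whose average error probability tends to $0$ as $M\to\infty$. The supremum of achievable rates is $\Cmon(\delta)$, and $\Cmon:=\Cmon(0)$. The \emph{unmonitored capacity} $C_0$ is defined in the same way for encoders that see only $W$.
\end{definition}

\section{Our main results and their consequences}\label{sec:main}

Informally, the writer and the reader must agree on $\log M$ units of randomness before a strand can carry data. Without a monitor they gain $C_\q$ units per symbol. With a monitor they can gain up to $J_\q$.

\begin{theorem}[Converse bound]\label{thm:conv}
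For every $\beta$, $\Qsyn$, $\Qseq$, monitor and delay,
\[
\Cmon(\delta)\le\E\big[C_\q(1-\tau_\q)^+\big],\qquad
\tau_\q:=\max\Big\{\frac1{\beta J_\q},\ \min\Big\{\delta,\frac1{\beta C_\q}\Big\}\Big\}.
\]
In particular, $\Cmon\le\E[C_\q(1-1/(\beta J_\q))^+]$.
\end{theorem}

When a strand can have several reads, our decoder has to group them. For this we use the \emph{clustering condition}
\begin{equation}\label{eq:clus}
\Qsyn\text{ and }\Qseq\text{ have finite means, and}\quad
\beta>\frac1{1-h(\peff)}+\frac1{1-h(\peff\star\peff)}.
\end{equation}
It follows from the assumptions of~\cite{GPRK}, which include $d=2$, $\peff<1/4$ and $h(2\peff)<1-2/\beta$. At $\peff=0.2$, for example, it asks for $\beta$ above about $14.1$ rather than $68.8$.

\begin{theorem}[Achievability bound]\label{thm:ach}
Assume that \eqref{eq:clus} holds, or that $N\le1$ almost surely. For any numbers $\kappa_m\ge\max\{H_m,\,1-h(\peff)\}$, $m\ge1$,
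\[
\Cmon\ge\E\Big[C_\q-\frac1\beta\cdot\frac{C_\q+(\kappa_m-J_\q)^+}{\kappa_m}\Big].
\]
\end{theorem}

The parameter $\kappa_m$ is the speed at which a strand with $m$ molecules generates its address. The theorems are proved in Sections~\ref{sec:conv} and~\ref{sec:ach}, and the following consequences in Section~\ref{sec:eval}.

\begin{corollary}[Exact capacity]\label{cor:exact}
Assume that \eqref{eq:clus} holds and $\Qseq$ is constant, or that $N\le1$ almost surely. If $H_m\le J_\q$ almost surely on $\{N>0\}$, then
\[
\Cmon=\E\Big[C_\q\Big(1-\frac1{\beta J_\q}\Big)^+\Big].
\]
In particular, for the perfect monitor with $N\le1$ and $h(\psyn)+h(\pseq)\le1$, and for every $\beta$,
\begin{equation}\label{eq:single}
\Cmon=(1-\qerase)\big(1-h(\peff)\big)\Big(1-\frac1{\beta(1-h(\pseq))}\Big)^+.
\end{equation}
\end{corollary}

The entropy condition for \eqref{eq:single} holds if both error probabilities are at most $0.11$ for $d=2$, or at most $0.189$ for $d=4$. The general condition $H_m\le J_\q$ holds for every $\Qsyn$ if the monitor is perfect and $\pseq=0$. By \eqref{eq:basic}, it also holds for every $\Qsyn$ and every one-bit monitor if $d=4$ and $\peff\le0.189$.

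\begin{corollary}[When monitoring helps]\label{cor:gain}
Assume \eqref{eq:clus}, with otherwise arbitrary sampling distributions. Then $C_0=\E[C_\q]-(1-\qerase)/\beta$, and the following hold.
\begin{enumerate}
\item For every monitor,
\[
\frac1\beta\,\E\Big[\frac{G_\q}{1+H_m}\Big]\ \le\ \Cmon-C_0\ \le\ \frac1\beta\,\E\Big[\frac{G_\q}{J_\q}\Big].
\]
Hence $\Cmon>C_0$ if and only if $G_\q>0$ with positive probability. For the perfect monitor this means $\psyn>0$. The lower bound needs only one look at the signals of each strand.
\item If $\delta\ge1/(\beta(1-h(\peff)))$, and in particular if $\delta=1$, then $\Cmon(\delta)=C_0$.
\item For the perfect monitor, a fixed $\Qsyn$ and $\Qseq=\mathrm{Poisson}(\lambda)$,
\[
\Cmon=\E\big[C_\q(1-1/(\beta J_\q))\big]-O(e^{-c\lambda})
\]
for some $c>0$ as $\lambda\to\infty$.
\end{enumerate}
\end{corollary}

The formula for $C_0$ is that of~\cite{GPRK}, and we rederive it only to have a baseline throughout the range \eqref{eq:clus}. We do not determine $\Cmon$ exactly for general random $\Qseq$, or when $H_m>J_\q$. In the first case the writer has to choose $\kappa_m$ without knowing $J_\q$. In the second the signals have more entropy than the reader can recover.

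Table~\ref{tab} gives an example with the effective error probability $\peff=0.2$ that is used in~\cite{GPRK}.

\begin{table}[h]
\centering
\caption{Binary alphabet, one molecule and one read per strand, perfect monitor, $\beta=4$, $\peff=0.2$.}\label{tab}
\begin{tabular}{c|ccccc}
$\psyn$ & $0$ & $0.05$ & $0.1$ & $0.15$ & $0.2$\\
$\pseq$ & $0.2$ & $1/6$ & $1/8$ & $1/14$ & $0$\\ \hline
$C_0$ & $0.028$ & $0.028$ & $0.028$ & $0.028$ & $0.028$\\
$\Cmon$ & $0.028$ & $0.079$ & $[0.123,\,0.126]$ & $0.168$ & $0.209$
\end{tabular}
\end{table}

The middle column shows our two bounds, because there $h(\psyn)+h(\pseq)$ slightly exceeds $1$. We draw two conclusions for a single read. First, the unmonitored capacity depends only on $\peff$, while \eqref{eq:single} grows as errors are moved from sequencing to synthesis. Second, in the range of \eqref{eq:single} the threshold length for a positive rate falls from $\log M/(1-h(\peff))$ to $\log M/(1-h(\pseq))$, so it no longer depends on the synthesis noise.

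\section{Converse bound}\label{sec:conv}

We give the decoder the reads of each strand, grouped and sorted by molecule, and hide only which strand is which. The aim is to show that the first $\tau_\q L$ symbols of a strand then carry almost no information about the message.

With feedback, different strands are dependent even when the message is known. We therefore expose the randomness in the order of the schedule. At the moment when the prefix of a strand is complete, we expose where that strand lies in the output. The uncertainty of these locations is controlled by an inequality that holds for every realization of the prefixes, so it does not matter how they were chosen.

\subsection{Proof of converse bound}

Fix $K$, and let $\cQ_K$ be the finite set of sampling vectors with $m\le K$ and $1\le N\le K$. Put $n_\q=\lfloor L\min\{\tau_\q,1\}\rfloor$ for $\q\in\cQ_K$, and $n_\q=0$ otherwise. Until the last step we condition on all sampling vectors, $\bQ_i=\q_i$. Implied constants may depend on $K$ and the channel, but not on the $\q_i$ or the code.

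Let $\cI_\q=\{i:\q_i=\q\}$, $M_\q=|\cI_\q|$ and $n_i=n_{\q_i}$. Let $Y_i=(Y_{i,1},\dots,Y_{i,L})$ be the array of reads of strand $i$. The superscript ``pre'' restricts a word of strand $i$ to its first $n_i$ positions. For each $\q$, list the arrays $(Y_i)_{i\in\cI_\q}$ in an independent uniformly random order, and let $\sigma(i)$ be the position of $Y_i$ in its list. Let $O$ be the collection of these lists. The channel output can be simulated from $O$.

Call $\q\in\cQ_K$ \emph{late} if $\tau_\q>1/(\beta J_\q)$. In that case $n_\q\le\lfloor\delta L\rfloor$. Define the \emph{centre} of strand $i$ by
\[
T_i=X_i\pre\quad\text{if $\q_i$ is late},\qquad T_i=(X_i\pre,F_i\pre)\quad\text{otherwise}.
\]
Put $\nu=\lceil M/L\rceil$. For a prefix array $y$ and a centre $z$, define the truncated kernel
\[
V_\q(y\mid z)=\min\{P_\q(y\mid z),\ \nu P_\q(y)\}.
\]
After writing has ended, for each $\q$ with $M_\q>0$ draw $S_{\q,1},\dots,S_{\q,\nu}$ independently and uniformly, with replacement, from the centres $(T_i)_{i\in\cI_\q}$. Let $S$ collect the values drawn. Centres outside $\cQ_K$ are empty words, so $H(S)=O(\nu L)=O(M)$. The sample defines the sub-probability distributions
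\[
\hat P_\q(y)=\frac12P_\q(y)+\frac1{2\nu}\sum_{l=1}^{\nu}V_\q(y\mid S_{\q,l}).
\]
On empty words, $P_\q$, $V_\q$ and $\hat P_\q$ all equal $1$. For $i\in\cI_\q$ put
\[
\Lambda_i=\sum_{j\in\cI_\q}\frac{V_\q(Y_j\pre\mid T_i)}{\hat P_\q(Y_j\pre)},\qquad
\Gamma_i=\log\frac{P_\q(Y_i\pre\mid T_i)}{V_\q(Y_i\pre\mid T_i)},
\]
and let $\Psi=\sum_i\E[-\log\hat P_{\q_i}(Y_i\pre)]$. Almost surely all denominators and all $\Lambda_i$ are positive. Below, $H_\q(\cdot)$ denotes single-letter entropy under $P_\q$.

\begin{claim}\label{cl:up}
$H(O,S)\le H(S)+\Psi+\sum_i(L-n_i)H_{\q_i}(Y)$.
\end{claim}

\begin{claim}\label{cl:low}
$H(O,S\mid W)\ge\Psi+\sum_i(L-n_i)H_{\q_i}(Y\mid X)+\sum_\q\log M_\q!-\sum_i\E[\log\Lambda_i+\Gamma_i]$.
\end{claim}

\begin{claim}\label{cl:err}
$\sum_i\E[\log\Lambda_i]\le\sum_\q\log M_\q!+M\log(2e)$, and $\E[\Gamma_i]=O(\sqrt L)$ for each $i$.
\end{claim}

Subtracting Claim~\ref{cl:low} from Claim~\ref{cl:up} cancels $\Psi$. Claim~\ref{cl:err} then gives
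\[
I(W;O)\le I(W;O,S)\le\sum_i(L-n_i)C_{\q_i}+O(M\sqrt L).
\]
Now average over the sampling vectors, which are independent of $W$. By Fano's inequality, every achievable rate satisfies
\[
R\le\E\big[C_\q(1-\tau_\q)^+\big]+\Pr(N>0,\ \q\notin\cQ_K),
\]
where we used $C_\q\le1$. Letting $K\to\infty$ proves Theorem~\ref{thm:conv}.

\subsection{Proofs of intermediate claims}

We use twice that an entropy is at most the cross-entropy with respect to any sub-probability distribution.

\begin{proof}[Proof of Claim~\ref{cl:up}]
Given $S$, consider the product measure under which each entry of list $\q$ has its prefix weighted by $\hat P_\q$ and each later position by $P_\q$. Its value at $O$ does not depend on the order within the lists. Hence
\[
H(O\mid S)\le\Psi+\sum_i\sum_{t>n_i}\E[-\log P_{\q_i}(Y_{i,t})].
\]
By shift invariance, each expectation in the sum equals $H_{\q_i}(Y)$.
\end{proof}

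\begin{proof}[Proof of Claim~\ref{cl:low}]
To \emph{locate} strand $i$ means to expose $(Y_i\pre,\sigma(i))$. Start with $W$ known, and locate the strands with $n_i=0$ one at a time. Then go through the schedule and do the following at step $(i,t)$.
\begin{itemize}
\item If $t\le n_i$ and $\q_i$ is not late, expose $F_{i,t}$. If $t=n_i$, then also locate $i$.
\item If $t<n_i$ and $\q_i$ is late, do nothing. If $t=n_i$ and $\q_i$ is late, locate $i$ and then expose $F_i\pre$.
\item If $t>n_i$, expose $Y_{i,t}$ and then $F_{i,t}$.
\end{itemize}
Since $n_i\le\lfloor\delta L\rfloor$ for late strands, every signal is exposed by the time it is released. So each $X_{i,t}$ is determined by $W$ and the variables exposed before step $(i,t)$.

Let $B_1,B_2,\dots$ be the exposed variables in order, and write ``past'' for $(W,B_1,\dots,B_{l-1})$. By the chain rule,
\begin{equation}\label{eq:chain}
H(O,S\mid W)\ge\sum_l I(B_l;O,S\mid\text{past}).
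\end{equation}
We drop the terms in which signals are exposed.

Suppose that $B_l=Y_{i,t}$ with $t>n_i$. The past contains $\sigma(i)$, so $O$ and the past determine $B_l$. The past also determines $X_{i,t}$ and is independent of the errors at $(i,t)$. The term therefore equals $H_{\q_i}(Y\mid X)$.

Suppose that $B_l=(Y_i\pre,\sigma(i))$, and write $\q=\q_i$. The past determines $T_i$. It depends on the errors in the prefix of strand $i$ only through $F_i\pre$, and not at all if $\q$ is late. Given the past, $Y_i\pre$ therefore has law $P_\q(\cdot\mid T_i)$. Independently, $\sigma(i)$ is uniform on the $v_i$ positions of list $\q$ that have not yet been used. Thus
\[
H(B_l\mid\text{past})=\E[-\log P_\q(Y_i\pre\mid T_i)]+\log v_i.
\]
If $O$ and $S$ are also given, then $B_l$ is determined by $\sigma(i)$. Assign to a position of list $\q$ whose entry has prefix $y$ the weight $V_\q(y\mid T_i)/(\hat P_\q(y)\Lambda_i)$. These weights sum to $1$ and are functions of $O$, $S$ and the past. Hence
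\[
H(B_l\mid\text{past},O,S)\le\E\big[-\log V_\q(Y_i\pre\mid T_i)+\log\hat P_\q(Y_i\pre)+\log\Lambda_i\big].
\]
The term in \eqref{eq:chain} is then at least
\[
\log v_i+\E\big[-\log\hat P_\q(Y_i\pre)-\log\Lambda_i-\Gamma_i\big].
\]
Summing all terms and using $\prod_{i\in\cI_\q}v_i=M_\q!$ gives the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:err}]
Fix $\q$ with $M_\q>0$, and condition on all centres and reads. Let $S_{\q,0}$ be one more independent draw from the centres. For $y$ with $P_\q(y)>0$, put $\xi_l=V_\q(y\mid S_{\q,l})$. The truncation gives $\xi_0\le\nu P_\q(y)$, so $\hat P_\q(y)\ge(\xi_0+\dots+\xi_\nu)/(2\nu)$. The $\xi_l$ are i.i.d., and so, with $0/0=0$,
\[
\E\Big[\sum_{i\in\cI_\q}\frac{V_\q(y\mid T_i)}{\hat P_\q(y)}\Big]
=M_\q\,\E\Big[\frac{\xi_0}{\hat P_\q(y)}\Big]
\le2\nu M_\q\,\E\Big[\frac{\xi_0}{\xi_0+\dots+\xi_\nu}\Big]\le2M_\q.
\]
Summing over $y=Y_j\pre$, $j\in\cI_\q$, gives $\sum_{i\in\cI_\q}\E[\Lambda_i]\le2M_\q^2$. By Jensen's inequality and $M_\q!\ge(M_\q/e)^{M_\q}$,
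\[
\sum_{i\in\cI_\q}\E[\log\Lambda_i]\le M_\q\log(2M_\q)\le\log M_\q!+M_\q\log(2e).
\]
This proves the first statement.

For the second, let $i\in\cI_\q$ with $n_i>0$, since otherwise $\Gamma_i=0$. We have $\Gamma_i=(\iota_i-\log\nu)^+$, where $\iota_i=\log\big(P_\q(Y_i\pre\mid T_i)/P_\q(Y_i\pre)\big)$. By shift invariance, $\iota_i$ is a sum of $n_i$ i.i.d.\ bounded variables. Their mean is $C_\q$ if $\q$ is late and $J_\q$ otherwise. In both cases the definition of $\tau_\q$ gives $\E[\iota_i]\le L/\beta=\log M$. Since $\log\nu\ge\log M-\log L$,
\[
\E[\Gamma_i]\le\log L+\sqrt{\operatorname{Var}\iota_i}=O(\sqrt L).\qedhere
\]
\end{proof}

\section{Achievability bound}\label{sec:ach}

Each strand is written in two phases. The first creates an \emph{address}, made of random seeds and of the signals observed along the way. It consists of $r$ blocks, each a random function of the part of the address created so far. Later blocks thus help the reader to recover the signals of earlier ones. The second phase writes a random \emph{payload} determined by the message and the address. The reader lists the possible addresses of each cluster of reads, and then tests each message against these lists.

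Write $s=1/\beta$, $c_1=1-h(\peff)$ and $p_2=\peff\star\peff$. Fix integers $K,r\ge1$ and a small $\varepsilon>0$. For $m\ge1$ put
\[
b_m=\Big\lceil\frac{(s+2\varepsilon)L}{r\kappa_m}\Big\rceil,\qquad n_m=rb_m,\qquad
\cU_m=\big\{1,\dots,\lceil d^{\,b_m(\kappa_m-H_m)}\rceil\big\}.
\]
Under \eqref{eq:clus} we take $\varepsilon$ so small that $p_2+\varepsilon<1-1/d$ and
\begin{equation}\label{eq:eps}
\Big(1-\frac{s+2\varepsilon}{c_1}\Big)\big(1-h(p_2+\varepsilon)\big)>s.
\end{equation}
The last $\ell=L-\lceil(s+2\varepsilon)L/c_1\rceil-r$ positions, which we call the \emph{tail}, then lie beyond $n_m$ for every $m$.

If instead $N\le1$ almost surely, then $m\le1$ almost surely. The bound of Theorem~\ref{thm:ach} is trivial unless $\kappa_1>s$, and we take $s+2\varepsilon<\kappa_1$.

\emph{Encoder.} We use two random tables with independent uniform entries, $\Phi(b;u_1,f_1,\dots,f_{j-1},u_j)\in\Sigma^b$ and $x(w,a)\in\Sigma^L$. Consider a strand with $m$ molecules. For $j=1,\dots,r$, the encoder draws a uniform seed $u_j\in\cU_m$, requests the block $\Phi(b_m;u_1,f_1,\dots,u_j)$, and then observes the word $f_j\in\cF_m^{b_m}$ of signals of this block. The address is $a=(u_1,f_1,\dots,u_r,f_r)$. At each position $t>n_m$ the encoder requests $x(w,a)_t$, where $w$ is the message. Signals depend only on the errors and the monitor, so the addresses $A_i$ of the strands are independent of one another and of the tables.

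\emph{Clusters.} Under \eqref{eq:clus}, join two reads if their tails differ in at most $(p_2+\varepsilon)\ell$ positions, and let the clusters be the connected components. If $N\le1$ almost surely, each read is a cluster.

\emph{Lists.} Let $\cQ_K$ be as in Section~\ref{sec:conv}, restricted to vectors of positive probability. Fix $\q\in\cQ_K$, and put $b=b_m$ and $\Delta_\q=H(F\mid X,Y)=H_m-G_\q$. Note that $H(X,F\mid Y)=1+H_m-J_\q$. A triple $(x,f,y)$ of length $b$ is \emph{typical} if $P_\q(x,f,y)>0$ and
\begin{equation}\label{eq:typ}
P_\q(x,f\mid y)\ge d^{-b(1+H_m-J_\q+\varepsilon)},\qquad P_\q(f\mid x,y)\ge d^{-b(\Delta_\q+\varepsilon)}.
\end{equation}
Let $y$ be an array of reads of shape $\q$, with first blocks $y^{(1)},\dots,y^{(r)}$. Its list $\cL_\q(y)$ consists of the addresses in $(\cU_m\times\cF_m^b)^r$ for which $(\Phi(b;u_1,\dots,u_j),f_j,y^{(j)})$ is typical for every $j$.

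\emph{Decoder.} An \emph{interpretation} of a cluster consists of some $\q\in\cQ_K$, an arrangement $y$ of its reads as an array of shape $\q$, and an address $a\in\cL_\q(y)$. Its weight for message $w$ is
\[
\omega_w(\q,y,a)=\frac1{|\cL_\q(y)|}\prod_{t>n_m}\frac{P_\q(y_t\mid x(w,a)_t)}{P_\q(y_t)},
\]
with $0/0=0$. Consider all ways to choose a set of clusters and one interpretation of each, such that the chosen addresses are distinct. The score $\Sc_w$ is the sum, over these choices, of the product of the weights. The decoder outputs a message of largest score.

\subsection{Proof of achievability bound}

We average over the tables and seeds, and by symmetry we assume $W=1$. Put
\[
\theta_\q=(r-1)(\kappa_m-J_\q)^++\max\{\kappa_m-J_\q,\ \Delta_\q\}.
\]
In the first two claims, strand $i$ is conditioned on $\bQ_i=\q\in\cQ_K$, and $Y_i$ is its true array of reads.

\begin{claim}\label{cl:clus}
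With probability $1-o(1)$, no other strand has address $A_i$, and the reads of strand $i$ form exactly one cluster, which contains no other read.
\end{claim}

\begin{claim}\label{cl:list}
With probability $1-o(1)$, we have $A_i\in\cL_\q(Y_i)$ and $\log|\cL_\q(Y_i)|\le b_m\theta_\q+2\varepsilon n_m$.
\end{claim}

\begin{claim}\label{cl:wrong}
With probability $1-o(1)$, every $w\ne1$ has $\Sc_w<d^{ML(R+\varepsilon)}$.
\end{claim}

Call strand $i$ \emph{good} if $\bQ_i=\q\in\cQ_K$, the conclusions of Claims~\ref{cl:clus} and~\ref{cl:list} hold, and
\[
\sum_{t>n_m}\log\frac{P_\q(Y_{i,t}\mid X_{i,t})}{P_\q(Y_{i,t})}\ge(L-n_m)(C_\q-\varepsilon).
\]
The last event has probability $1-o(1)$, by shift invariance and the law of large numbers. By Markov's inequality and the law of large numbers for the $\bQ_i$, the fraction of strands that are good and have sampling vector $\q$ tends to $\Pr(\q)$ in probability.

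The true interpretation of a good strand satisfies $\log\omega_1\ge L(\rho_\q-o(1))$, where
\begin{equation}\label{eq:rho}
\rho_\q=C_\q-\varepsilon-\frac{s+2\varepsilon}{\kappa_m}\Big(C_\q+\frac{\theta_\q}{r}+\varepsilon\Big).
\end{equation}
Good strands have distinct addresses, so their true interpretations together form one term of $\Sc_1$. With probability $1-o(1)$, therefore,
\[
\frac{\log\Sc_1}{ML}\ge\sum_{\q\in\cQ_K}\Pr(\q)\rho_\q-\varepsilon.
\]
By Claim~\ref{cl:wrong}, the error probability vanishes if $R<\sum_{\q\in\cQ_K}\Pr(\q)\rho_\q-2\varepsilon$. Some fixed choice of tables and seeds does at least as well as the average, so such rates are achievable.

Let $\varepsilon\to0$ and then $r\to\infty$, so that $\theta_\q/r\to(\kappa_m-J_\q)^+$. Finally let $K\to\infty$. The summands are bounded because $\kappa_m\ge c_1$, and Theorem~\ref{thm:ach} follows.

\begin{remark}\label{rem}
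If $\kappa_m=1+H_m$, then $\kappa_m-J_\q=1-C_\q+\Delta_\q\ge\Delta_\q$. So $\theta_\q/r=\kappa_m-J_\q$ already for $r=1$, and one look at the signals of each strand suffices. If the signals are one fixed constant and $\kappa_m=1$ for all $m$, the encoder uses neither signals nor the numbers $m_i$, and the code is unmonitored.
\end{remark}

\subsection{Proofs of intermediate claims}

\begin{proof}[Proof of Claim~\ref{cl:clus}]
Let $\mu$ be the law of $A_i$. The address contains $n_m$ i.i.d.\ signals and $r$ uniform seeds, so by the law of large numbers
\[
-\log\mu(A_i)\ge n_m\kappa_m-\varepsilon L\ge(s+\varepsilon)L
\]
with probability $1-o(1)$. For $j\ne i$, conditioning on $A_j$ shows that this event and $A_i=A_j$ occur together with probability at most $d^{-(s+\varepsilon)L}$. Since $M=d^{sL}$, the address $A_i$ is unique with probability $1-o(1)$. This completes the proof when $N\le1$ almost surely.

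Now assume \eqref{eq:clus}. Two reads of strand $i$ differ independently at each position. The probability is $p_2$ if they come from different molecules, and $\pseq\star\pseq\le p_2$ otherwise. There are at most $K^2$ such pairs, so all of them are joined with probability $1-o(1)$.

Next, condition on all sampling vectors, errors and addresses. If $A_j\ne A_i$, then $x(1,A_i)$ and $x(1,A_j)$ are independent and uniform. The tails of a read of $i$ and a read of $j$ then have a uniform difference. By the volume bound for Hamming balls, the two reads are joined with probability at most $d^{-\ell(1-h(p_2+\varepsilon))}$. The expected number of such edges at strand $i$ is at most
\[
KM\,\E[N]\,d^{-\ell(1-h(p_2+\varepsilon))},
\]
which tends to $0$ by \eqref{eq:eps}.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:list}]
Each of the $r$ true blocks is typical with probability $1-o(1)$, which gives $A_i\in\cL_\q(Y_i)$.

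To bound the size of the list, condition on $A_i$, $Y_i$ and the $r$ entries of $\Phi$ used by strand $i$. All other entries remain independent and uniform. By \eqref{eq:typ}, a block $y$ is typical with at most $d^{b(1+H_m-J_\q+\varepsilon)}$ pairs $(x,f)$. For a uniform $X'\in\Sigma^b$ it follows that
\[
\sum_{u\in\cU_m}\sum_f\Pr\big((X',f,y)\text{ is typical}\big)\le|\cU_m|\,d^{b(H_m-J_\q+\varepsilon)}\le g:=2d^{b(\kappa_m-J_\q+\varepsilon)}.
\]
Sort the wrong addresses by the first component in which they differ from $A_i$.

If this component is $u_j$, then blocks $j,\dots,r$ use distinct entries of $\Phi$ that strand $i$ did not use. The expected number of such addresses in the list is at most $g^{r-j+1}$.

If this component is $f_j$, then block $j$ uses the true entry. By \eqref{eq:typ} there are at most $d^{b(\Delta_\q+\varepsilon)}$ choices for $f_j$, and all later blocks use new entries. The expected number is at most $d^{b(\Delta_\q+\varepsilon)}g^{r-j}$.

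Each of these $2r$ bounds is at most $2^rd^{b\theta_\q+\varepsilon n_m}$. Hence $\E|\cL_\q(Y_i)|\le(2r+1)2^rd^{b\theta_\q+\varepsilon n_m}$, and Markov's inequality gives the claim.
\end{proof}

\begin{proof}[Proof of Claim~\ref{cl:wrong}]
With probability $1-o(1)$ there are at most $M'=M(\E[N]+1)$ reads, and hence at most $M'$ clusters. Condition on such an output and on $\Phi$. For $w\ne1$, the words $x(w,a)$ are still independent and uniform. Thus $\E[\omega_w(\q,y,a)]\le1/|\cL_\q(y)|$, and weights with distinct addresses are independent.

A cluster admits at most $K'=|\cQ_K|\,K!$ pairs $(\q,y)$, so the expected weights of its interpretations sum to at most $K'$. Factorizing each expectation and then dropping the requirement of distinct addresses gives
\[
\E[\Sc_w]\le(1+K')^{M'}=d^{O(M)}.
\]
By Markov's inequality and a union bound over the at most $d^{MLR}$ wrong messages, the claim fails with conditional probability at most $d^{O(M)-\varepsilon ML}\to0$.
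\end{proof}

\section{Evaluating the bounds}\label{sec:eval}

For the perfect monitor, let $Z=(X+E_1,\dots,X+E_m)$ be the symbols that the molecules receive. The reads depend on $(X,F)$ only through $Z$, so
\begin{equation}\label{eq:perfect}
H_m=m\,h(\psyn),\qquad J_\q=H(Z)-H(Z\mid Y),\qquad H(Z)\ge\max\{1,H_m\}.
\end{equation}

\begin{proof}[Proof of Corollary~\ref{cor:exact}]
Under either hypothesis, $m$ determines $\q$ on the event $N>0$. By \eqref{eq:basic} and the assumption on $H_m$, we may take $\kappa_m=J_\q$ in Theorem~\ref{thm:ach}. This gives $\Cmon\ge\E[C_\q(1-1/(\beta J_\q))]$. Under \eqref{eq:clus} we have $\beta J_\q>1$, so this matches Theorem~\ref{thm:conv}. If $N\le1$ almost surely, the expectation has a single term, and $\Cmon\ge0$ supplies the positive part. In that case the perfect monitor has $C_\q=1-h(\peff)$, $J_\q=1-h(\pseq)$ and $H_1=h(\psyn)$, which gives \eqref{eq:single}.
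\end{proof}

The lower bound in the middle column of Table~\ref{tab} is Theorem~\ref{thm:ach} with $\kappa_1=h(\psyn)$.

\begin{proof}[Proof of Corollary~\ref{cor:gain}]
By \eqref{eq:basic} and \eqref{eq:clus}, $\beta J_\q\ge\beta C_\q>1$ whenever $N>0$. Apply both theorems to constant signals, for which $J_\q=C_\q$, with $\kappa_m=1$. By Remark~\ref{rem}, this gives $C_0=\E[C_\q]-(1-\qerase)/\beta$.

For item 1, the upper bound is Theorem~\ref{thm:conv} with $C_\q/J_\q=1-G_\q/J_\q$. The lower bound is Theorem~\ref{thm:ach} with $\kappa_m=1+H_m\ge J_\q$, and Remark~\ref{rem} shows that one look suffices. For the perfect monitor, $G_\q=0$ if $\psyn=0$. If $\psyn>0$ and $N>0$, keeping a single read gives $G_\q\ge h(\peff)-h(\pseq)>0$.

For item 2, the hypothesis and \eqref{eq:basic} give $\tau_\q=1/(\beta C_\q)$, so Theorem~\ref{thm:conv} yields $\Cmon(\delta)\le C_0$. The reverse inequality holds because the encoder may ignore the monitor.

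For item 3, take $\kappa_m=H(Z)$, which is allowed by \eqref{eq:perfect}. For $N>0$ the summands of the two theorems differ by
\[
\frac{G_\q(\kappa_m-J_\q)}{\beta J_\q\kappa_m}\le\frac{H(Z\mid Y)}{\beta}\le\frac1\beta\sum_{j=1}^m\eta(q_j).
\]
Here $\eta(k)$ is the conditional entropy of a uniform symbol given $k$ independent reads of it with $\pseq$-errors. Plurality voting errs with probability exponentially small in $k$, so Fano's inequality gives $\eta(k)\le c'\gamma^k$ for some $c'$ and $\gamma<1$. The gap between the bounds is therefore at most $c'\,\E[m]\,e^{-(1-\gamma)\lambda}/\beta$.
\end{proof}

\end{document}
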